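# A Square-Root Law for Backtracking Line-Search on Badly Scaled Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backtracking line-search of Pedregosa, Négiar, Askari and Jaggi gives Frank-Wolfe (FW) variants and Matching Pursuit (MP) the worst-case rates of exact line-search. The global step-size $1/L$ has the same rates, so they do not show what backtracking gains or loses. We determine both for badly scaled problems, where a large condition number $\kappa$ comes from rescaling the variables of a well-conditioned objective.

In fixed dimension, MP with backtracking halves the error every $O(\sqrt\kappa\log\kappa)$ iterations, provided its Lipschitz estimate is shrunk at each iteration. If the Hessian couples the variable of largest scale to all others, this order is exact for almost every starting point and a wide range of initial estimates. On the same problems, the global step-size needs order $\kappa$ iterations and exact line-search needs polylogarithmically many.

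We prove corresponding bounds for FW, Away-steps FW and Pairwise FW on an $\ell_1$ ball much larger than the initial sublevel set, the last two being started with all vertices active. They also hold for Away-steps FW near an interior solution on a simplex. In all these settings, keeping one estimate per variable restores the polylogarithmic rate. Finally, on a planar piecewise quadratic outside this class, the sufficient decrease condition alone costs a full factor $\kappa$ relative to exact line-search.

## 1 Introduction

The FW algorithm (Frank and Wolfe, 1956) and its Away-steps (AFW) and Pairwise (PFW) variants (Lacoste-Julien and Jaggi, 2015) solve

$$\operatorname*{minimize}_{x\in\operatorname{conv}(\mathcal A)} f(x)\tag{OPT}$$

by moving along directions built from the atoms in $\mathcal A$. MP does the same over the linear span of $\mathcal A$ (Locatello et al., 2017).

Pedregosa et al. (2020) choose the step-size of all four methods by backtracking on a single Lipschitz estimate $L_t$, which is passed from one iteration to the next. For an $L$-smooth, $\mu$-strongly convex objective, they prove that each good step of AFW, PFW and MP removes a fraction of the error proportional to $\mu/L_t$. In advance one only knows that $L_t=O(L)$. The guarantee is therefore of order $\kappa=L/\mu$ iterations per halving of the error, as it is for the global step-size and for exact line-search. This leaves two questions. How much faster than the global step-size is backtracking? Does it keep up with exact line-search when exact line-search is fast?

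The **main contribution** of this paper is a sharp answer to both questions for a basic source of ill-conditioning: variables measured on different scales. Backtracking then removes exactly half of the exponent of $\kappa$ (Table 1). The lower bound holds for every objective in the class that satisfies a coupling condition.

| Step-size rule | Iterations per halving, in the long run | Result |
|---|---|---|
| Global step-size | $\Theta(\kappa)$ | Theorem 2 |
| **Standard backtracking** | $\Theta(\sqrt\kappa\log\kappa)$ | Theorems 1 and 2 |
| One estimate per variable | $O(\log^{m-1}\kappa)$ | Theorem 3 |
| Exact line-search | $O(\log^{m-1}\kappa)$, and $O(1)$ if one variable is rescaled | Theorem 3 |

*Table 1: Rates in the settings of §2.3, in fixed dimension, with $m$ groups of scales. The lower bounds require the hypotheses of Theorem 2.*

The square root has a simple origin. Suppose that one direction has curvature $1$ and another has curvature $\kappa$. Their mixed second derivative is then typically of order $\sqrt\kappa$. While the method follows the flat direction, $L_t$ decays. When $L_t$ reaches order $\sqrt\kappa$, the steps disturb the stiff direction enough for it to be selected, and $L_t$ jumps back to order $\kappa$. Each cycle takes about $\log\kappa$ iterations and removes a fraction $1/\sqrt\kappa$ of the error.

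§2 describes the algorithms and problems, §3 states the results, and §4 gives a concrete instance. The proofs are in the appendices.

### 1.1 Related work

Shrinking a Lipschitz estimate before each backtracking loop, and the amortized count of its evaluations, appear in Nesterov (2013). Fox et al. (2025) prove that line-search helps gradient descent when the objective is smoother near the solution. Our gain has a different source, since it already occurs on quadratics.

For FW, Kerdreux et al. (2021) show that on strongly convex sets, backtracking approaches an affine-invariant step-size although it uses a norm. On polytopes, we find that a linear change of variables can change its iteration count polynomially. Giang-Tran et al. (2026) develop auto-conditioned step-sizes for FW variants. The recent lower bounds of Halbey et al. (2026) and Grimmer and Liu (2026) concern the dependence on accuracy over strongly convex sets.

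With coordinate atoms, MP is greedy coordinate descent. Nutini et al. (2015) analyze it with exact steps and with a selection rule that corrects for scale. Here the selection rule is left unchanged. Per-coordinate Lipschitz estimates were used by Nesterov (2012) for random coordinate descent, and Kunstner et al. (2023) search for per-coordinate step-sizes in gradient descent.

Our path-length lemma and the nested count behind Theorem 3 are related to inductions used for products of projections (Meshulam, 1996; Güntürk and Thao, 2019). Theorem 4 is close in spirit to Asl and Overton (2020), who show that gradient descent with an Armijo–Wolfe search can stall at a nonsmooth ridge. We know of no earlier upper or lower bound of order $\sqrt\kappa\log\kappa$ for this backtracking scheme.

**Notation.** The norm $\|\cdot\|$ is Euclidean, the $e_i$ are the standard basis vectors, and $z_+=\max\{z,0\}$. The suboptimality of $x_t$ is $h_t$. For $\varepsilon\in(0,1/2]$, $N(\varepsilon)$ is the first $t$ with $h_t\le\varepsilon h_0$.

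## 2 Methods

### 2.1 Update direction

Every method sets $x_{t+1}=x_t+\gamma_td_t$ with $0\le\gamma_t\le\gamma_t^{\max}$. We write $g_t=\langle-\nabla f(x_t),d_t\rangle$.

Let $s_t$ minimize $\langle\nabla f(x_t),\cdot\rangle$ over $\mathcal A$. AFW and PFW store $x_t$ as a convex combination of atoms, and an atom is *active* if its weight is positive. Let $v_t$ maximize $\langle\nabla f(x_t),\cdot\rangle$ over the active atoms, and let $\alpha$ be its weight. Both subproblems are solved exactly, with ties going to the smallest coordinate index.

- MP uses $d_t=s_t$ and $\gamma_t^{\max}=\infty$.
- FW uses $d_t=s_t-x_t$ and $\gamma_t^{\max}=1$.
- AFW uses the FW direction unless $d_t=x_t-v_t$ gives a larger $g_t$. In that case $\gamma_t^{\max}=\alpha/(1-\alpha)$.
- PFW uses $d_t=s_t-v_t$ and $\gamma_t^{\max}=\alpha$.

A run stops only at a minimizer.

### 2.2 Step-size rules

For $M>0$ put $\gamma(M)=\min\{g_t/(M\|d_t\|^2),\gamma_t^{\max}\}$. The value $M$ *passes the test* if $\gamma=\gamma(M)$ satisfies

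$$f(x_t+\gamma d_t)\le f(x_t)-\gamma g_t+\tfrac12\gamma^2M\|d_t\|^2 .$$

*Backtracking* has parameters $\eta\in(0,1]$, $\tau>1$ and $L_{-1}>0$. It picks $M\in[\eta L_{t-1},L_{t-1}]$ and multiplies $M$ by $\tau$ until it passes. It then sets $L_t=M$ and $\gamma_t=\gamma(L_t)$. Every accepted step satisfies

$$f(x_{t+1})\le f(x_t)-\tfrac12\gamma_tg_t.\tag{1}$$

An iteration *fails* if its first trial does not pass. We call backtracking *standard* if $\eta<1$ and the first trial is always $M=\eta L_{t-1}$.

We compare it with three other rules.

- The *global step-size* takes $L_t=L$, the Lipschitz constant of $\nabla f$.
- *Exact line-search* minimizes $f(x_t+\gamma d_t)$ over $[0,\gamma_t^{\max}]$.
- *Per-variable backtracking* stores one estimate for each coordinate, all initialized at $L_{-1}$. Each iteration applies standard backtracking to the estimate of the selected coordinate and leaves the others unchanged.

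### 2.3 Badly scaled problems

Let $F:\mathbb R^p\to\mathbb R$ be $1$-smooth and $1/\chi$-strongly convex, with minimizer $y^\star$. Take unit vectors $u_1,\dots,u_n$ and scales $K=k_1\ge\dots\ge k_n=1$, with $K\ge2$. Define

$$f(x)=F(Bx),\qquad Bx=\sum_{i=1}^nk_ix_iu_i,\qquad y_t=Bx_t .$$

We consider three settings.

- **(a) Unconstrained.** Here $n=p$, $u_i=e_i$ and $\mathcal A=\{\pm e_i\}$. The method is MP, from any starting point.
- **(b) $\ell_1$ ball.** The objective and atoms are those of (a), and the method is FW, AFW or PFW. The last two start from a decomposition of $x_0$ in which every vertex has weight at least $1/(4p)$.
- **(c) Simplex.** Here $n=p+1$, the origin is interior to $\operatorname{conv}\{u_i\}$, $k_{n-1}=k_n=1$ and $\mathcal A=\{e_i\}$. The method is AFW.

In (b) and (c) we assume that the sublevel set $\{F\le F(y_0)\}$ lies in the ball of radius $r$ about the origin. The constant $r>0$ is fixed in Appendix A. It depends on $\chi$ and the $u_i$, but **not on the scales**. Thus (b) describes a loose $\ell_1$ constraint, and (c) models the final phase of AFW on a simplicial optimal face.

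In each setting, the condition number of $f$ along the domain is $\kappa=\Theta(K^2)$. In (a) and (b) we have $K^2/\chi\le\kappa\le\chi K^2$; for (c), see the end of Appendix A.

The atoms that define $d_t$ involve a single coordinate, which we denote by $i_t$. For PFW this follows from Lemmas 2 and 4. We write $m\le n$ for the number of distinct values of $\lfloor\log_2k_i\rfloor$.

## 3 Analysis

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\chi$, the $u_i$, $\eta$, $\tau$ and, in the lower bounds, the coupling constant $b$. They never depend on the scales.

### 3.1 Upper bound

**Theorem 1.** *In settings (a)–(c), standard backtracking with $L_{-1}\le K^2$ satisfies*

$$N(\varepsilon)\le C\,K\log K\,\log(1/\varepsilon).$$

*In setting (a) one can take $C=C'\,(10\chi^{3/2}\sqrt p)^{m+2}$, where $C'$ depends only on $\eta$ and $\tau$.*

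For MP, the constant is therefore polynomial in the dimension when the scales fall into a bounded number of groups.

### 3.2 Lower bound

We call a problem *coupled* if $F$ is $C^2$ and, for some $b>0$,

$$|\langle\nabla^2F(y)u_1,u_i\rangle|\ge b\quad\text{for all $i$ and all $y$ with }F(y)\le F(y_0).$$

In (b) and (c) we then also take $r\le b/2$. For least squares in (a) or (b), coupling says that the feature of largest scale is not orthogonal to any other feature.

**Theorem 2.** *Consider a coupled problem in one of the settings (a)–(c). Let $t_0$ be an iteration with $k_{i_{t_0}}=1$. If $t_0=0$ and backtracking is used, assume $L_{-1}\ge K$. Then*

$$h_{t_0+T}\ge c\,h_{t_0}\exp(-CT/D)\qquad\text{for all }T\ge0$$

*in each of the following cases.*

1. *Backtracking with any choice of first trials, $\eta K\ge C$ and $D=\eta K$. Here $c$ and $C$ do not depend on $\eta$ or $\tau$.*
2. *Standard backtracking, $K\ge C$ and $D=K\log K$.*
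3. *The global step-size, $K\ge C$ and $D=K^2$.*

The hypothesis on $t_0$ is mild. In (a), a convergent run must select coordinate $n$ unless that coordinate of $x_0$ is already optimal. So $t_0$ exists for all starting points outside a hyperplane. In every setting, $t_0=0$ qualifies if $\nabla F(y_0)$ is nonzero and orthogonal to all $u_i$ with $k_i>1$. These $u_i$ do not span $\mathbb R^p$, so such points exist arbitrarily close to $y^\star$.

Suppose that $t_0=0$, $K\le L_{-1}\le K^2$, $K$ is large and $\varepsilon\le c$. Then Theorems 1 and 2 give, for standard backtracking on any coupled problem,

$$N(\varepsilon)=\Theta\big(\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon)\big).$$

### 3.3 Rules that avoid the loss

**Theorem 3.** *In settings (a)–(c), with $1\le L_{-1}\le K^2$, the bound*

$$N(\varepsilon)\le C(\log K)^{m-1}\log(K/\varepsilon)$$

*holds for each of the following rules: exact line-search, per-variable backtracking, and standard backtracking with $\|Bd_t\|$ in place of $\|d_t\|$.*

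*In $t$ iterations, per-variable backtracking makes at most $\big(1+\frac{\log(1/\eta)}{\log\tau}\big)t+C\log K$ tests. If $k_2=\dots=k_n=1$, exact line-search satisfies $N(\varepsilon)\le C\log(1/\varepsilon)$.*

### 3.4 The cost of the sufficient decrease condition

The loss above comes from sharing one estimate between directions. Outside the class of §2.3, inequality (1) alone can cost more, however the step is found. For $\lambda\ge200$, let

$$f(x)=\frac{x_1^2}{2}+\frac{x_2^2}{40}+\frac\lambda2(x_2-x_1)_+^2,\qquad\mathcal A=\{\pm e_1,\pm e_2\}.\tag{2}$$

This objective has $\kappa=\Theta(\lambda)$. When PFW starts at a point $x$, we give $\pm e_i$ the weight $1/4\pm x_i/2$. AFW may start from any decomposition.

**Theorem 4.** *The following hold for problem (2).*

1. *With exact line-search and $f(x_0)\le1/700$, MP and PFW reach the minimizer within three iterations. FW and AFW satisfy $h_t\le(20/21)^{\lfloor(t-1)/2\rfloor}h_0$ for $t\ge1$.*
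2. *From $x_0=(1/20,1/20)$, which has $f(x_0)\le1/700$, each of the four methods with any step-sizes obeying (1) satisfies*
$$h_t\ge\tfrac{20}{21}(1-11/\lambda)^{2t}h_0 .$$

### 3.5 Discussion

*Linear rates.* On the problems of §2.3, the a priori factor $\kappa$ of Pedregosa et al. (2020, Theorem 4) improves to $\sqrt\kappa\log\kappa$, and on coupled problems it improves no further. Their interpolation heuristic for the first trial falls under Theorem 2(1), so it can save at most the logarithm.

*Average estimate.* Their sublinear bounds for convex objectives use the arithmetic mean of the $L_t$. On coupled problems, the proof of Lemma 6 shows that standard backtracking has $L_t\ge cK^2$ once every $O(\log K)$ iterations. In the long run the mean is thus at least $cL/\log\kappa$, and it does not reveal the polynomial gain.

*Overhead.* By Theorem 2(1), a shared estimate can achieve $\kappa^{o(1)}$ iterations per halving only if $\eta\le\kappa^{-1/2+o(1)}$. For fixed $\tau$, their bound on the number of tests per iteration then grows like $\log\kappa$. Per-variable backtracking keeps the constant overhead.

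*Affine invariance.* The third rule in Theorem 3 is ordinary backtracking applied in the variable $y$. A linear change of variables therefore moves the same algorithm from a polylogarithmic iteration count to $\sqrt\kappa\log\kappa$.

## 4 A Concrete Instance

Take

$$f(x)=\tfrac13\big(K^2x_1^2+Kx_1x_2+x_2^2\big),\qquad x_0=\rho\,(-1/K,\,2),$$

with atoms $\pm e_1,\pm e_2$ and a small absolute constant $\rho>0$. This problem is coupled, with $\chi=3$ and $b=1/3$. Since $\nabla f(x_0)=(0,\rho)$, we may take $t_0=0$.

Run any of the four methods as in (a) or (b), with $\eta=0.9$, $\tau=2$ and $L_{-1}=K^2$. For large $K$ and small $\varepsilon$, the ratio $N(\varepsilon)/\log(1/\varepsilon)$ is $\Theta(K^2)$ with the global step-size, $\Theta(K\log K)$ with standard backtracking, and $O(1)$ with exact line-search.

## 5 Conclusion and Future Work

On coupled, badly scaled problems, backtracking with a shared estimate lies halfway in exponent between the global step-size and exact line-search. Separate estimates close the gap up to logarithms. For general smooth, strongly convex objectives, no rule obeying (1) can close it.

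Two restrictions remain. The constant in Theorem 1 is exponential in the number of scale groups, and we have not shown that this is necessary. Also, our upper bounds for the FW variants concern runs in which no step is truncated. Extending them to runs with drop steps, and to PFW on the simplex, is left open.

---

# Supplementary Material

**Outline.** Appendix A proves the inequalities shared by Theorems 1–3. Appendices B, C, D and E prove Theorems 1, 2, 3 and 4.

## Appendix A: Key Inequalities

For $S\subseteq\{1,\dots,n\}$, let $W_S=\operatorname{span}\{u_i:i\in S\}$, and let $P_S$ be the orthogonal projection onto $W_S$. There are finitely many such sets, so some $\theta\in(0,1]$ satisfies

$$\max_{i\in S}|\langle v,u_i\rangle|\ge\theta\|P_Sv\|\quad\text{for all $v$ and all nonempty $S$}.$$

In (a) and (b) we take $\theta=p^{-1/2}$. Put $\Lambda=9\chi^{3/2}/\theta$. We require $r\le\theta/(8\chi^{3/2})$, and Lemma 4 may reduce $r$ further.

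The proofs track how much of the error can be removed within a subspace:

$$\varphi_S(y)=\sqrt{2\Big(F(y)-\min_{y+W_S}F\Big)} .$$

This quantity is nondecreasing in $S$. For the full index set, $\varphi_S(y_t)=\sqrt{2h_t}$.

**Lemma 1.** *We have $\|P_S\nabla F(y)\|\le\varphi_S(y)\le\sqrt\chi\,\|P_S\nabla F(y)\|$, and $\varphi_S$ is $1$-Lipschitz.*

*Proof.* The two inequalities are the usual consequences of smoothness and strong convexity of $F$ on $y+W_S$.

Let $z$ minimize $F$ on $y+W_S$. Then $\nabla F(z)\perp W_S$, so convexity gives, for every $v$,

$$\min_{y+v+W_S}F\ge F(z)+\langle\nabla F(z),v\rangle.\tag{3}$$

Co-coercivity gives

$$\|\nabla F(y)-\nabla F(z)\|^2\le2\big(F(y)-F(z)-\langle\nabla F(z),y-z\rangle\big)=\varphi_S(y)^2 .$$

Combining (3) with smoothness at $y$, we obtain

$$\varphi_S(y+v)^2\le\varphi_S(y)^2+2\langle\nabla F(y)-\nabla F(z),v\rangle+\|v\|^2\le(\varphi_S(y)+\|v\|)^2.\qquad\square$$

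Write $w_t=Bd_t$ and $a_t=\|y_{t+1}-y_t\|=\gamma_t\|w_t\|$. Every step-size rule in Theorems 1–3 satisfies

$$F(y_{t+1})\le F(y_t)-\gamma_tg_t/(2\chi).\tag{4}$$

For rules that pass the test, this follows from (1). For exact line-search, the minimizer $\gamma^\star$ along the whole ray lies in $[g_t/\|w_t\|^2,\chi g_t/\|w_t\|^2]$. It decreases $F$ by at least $g_t^2/(2\|w_t\|^2)\ge\gamma^\star g_t/(2\chi)$, and convexity extends (4) to all shorter steps.

In particular, all $y_t$ lie in the initial sublevel set. Define

$$G_t=\max_jk_j|\langle\nabla F(y_t),u_j\rangle|,\qquad\text{so that}\qquad G_t\ge\theta\|\nabla F(y_t)\|\ge\theta\sqrt{2h_t/\chi}.\tag{5}$$

Call an iteration *regular* if the method is MP or FW, or if all vertices are active. Lemma 4 shows that every iteration is regular.

In a regular PFW iteration, $v_t=-s_t$. We then replace $(d_t,\gamma_t,\gamma_t^{\max},g_t)$ by $(d_t/2,2\gamma_t,2\gamma_t^{\max},g_t/2)$. This changes neither the iterates nor the estimates.

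**Lemma 2.** *In a regular iteration, with $i=i_t$, we have $w_t=\pm k_iu_i+\xi_t$ for some $\|\xi_t\|\le r$. Moreover,*

$$\tfrac78G_t\le g_t\le\tfrac98G_t,\qquad k_i|\langle\nabla F(y_t),u_i\rangle|\ge\tfrac34G_t,\qquad\tfrac78k_i\le\|w_t\|\le\tfrac98k_i.\tag{6}$$

*For every $S$ that contains $i$,*

$$\varphi_S(y_{t+1})^2\le\varphi_S(y_t)^2-\gamma_tG_t/(2\chi).\tag{7}$$

*Proof.* For MP and PFW, $\xi_t=0$ and $g_t=G_t$. For FW and AFW, $\xi_t=\pm y_t$. In (b) these two methods have $g_t\ge G_t+\langle\nabla F(y_t),y_t\rangle$. In (c) we have $g_t=\max_j|\langle\nabla F(y_t),k_ju_j-y_t\rangle|$. So in every case,

$$G_t-r\|\nabla F(y_t)\|\le g_t\le k_i|\langle\nabla F(y_t),u_i\rangle|+r\|\nabla F(y_t)\| .$$

By (5), $r\|\nabla F(y_t)\|\le G_t/8$. Also $r\le1/8\le k_i/8$. This proves (6).

Let $z$ minimize $F$ on $y_t+W_S$. Then $\|\nabla F(z)\|\le\sqrt{2h_t}\le\sqrt\chi\,G_t/\theta$ and $\nabla F(z)\perp u_i$. Applying (3) with $v=\gamma_tw_t$, together with (4), gives

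$$\varphi_S(y_{t+1})^2\le\varphi_S(y_t)^2-\frac{\gamma_tg_t}{\chi}+\frac{2\gamma_tr\sqrt\chi\,G_t}{\theta}\le\varphi_S(y_t)^2-\Big(\frac78-\frac14\Big)\frac{\gamma_tG_t}{\chi}.\qquad\square$$

Group the indices by the value of $\lfloor\log_2k_i\rfloor$ into sets $I_1,\dots,I_m$, largest scales first. Let $S_j=I_1\cup\dots\cup I_j$ and $\varphi_j=\varphi_{S_j}$, with $S_0=\emptyset$ and $\varphi_0=0$. If $i_t\in I_j$, every scale in $S_j$ is at least $k_{i_t}/2$. Lemma 1 then gives

$$\varphi_j(y_t)\le\frac{2\sqrt\chi\,G_t}{\theta k_{i_t}}.\tag{8}$$

The next lemma bounds the length of the whole trajectory by the length of its steps at small scales. Both the upper and the lower bound rest on it.

**Lemma 3.** *Suppose that iterations $t_0,\dots,t_1-1$ are regular. Let $\ell_j$ be the sum of $a_t$ over those with $i_t\in I_j$, and let $\ell_{>j}=\sum_{l>j}\ell_l$. Then, for every $j\in\{0,\dots,m\}$,*

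$$\sum_{t=t_0}^{t_1-1}a_t\le(1+\Lambda)^j\big(\varphi_j(y_{t_0})+\ell_{>j}\big).$$

*In particular, the total length is at most $(1+\Lambda)^m\sqrt{2h_{t_0}}$.*

*Proof.* Fix $l$ and consider how one step changes $\varphi_l$.

- If $i_t\notin S_l$, it increases by at most $a_t$, by Lemma 1.
- If $i_t\in S_{l-1}$, it does not increase, by (7).
- If $i_t\in I_l$, then (7), (8) and (6) show that it decreases by at least
$$\frac{\gamma_tG_t}{4\chi\varphi_l(y_t)}\ge\frac{\theta\gamma_tk_{i_t}}{8\chi^{3/2}}\ge\frac{a_t}{\Lambda}.$$

Since $\varphi_l\ge0$, summing over the steps gives $\ell_l\le\Lambda(\varphi_l(y_{t_0})+\ell_{>l})$.

For $l\le j$ put $X_l=\varphi_j(y_{t_0})+\ell_{>l}$. Since $\varphi_l\le\varphi_j$, we have $X_{l-1}=X_l+\ell_l\le(1+\Lambda)X_l$. The total length is at most $X_0\le(1+\Lambda)^jX_j$. $\square$

**Lemma 4.** *If $r$ is small enough in terms of $\chi$ and the $u_i$, then every iteration is regular and $\gamma_t<\gamma_t^{\max}$. Also $\nu\le\|d_t\|\le2$, where $\nu\in(0,1/2]$ depends only on the $u_i$ and equals $1/2$ in (a) and (b). For backtracking, with shared or per-variable estimates,*

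$$L_t\ge\frac{k_{i_t}^2}{6\chi}\ \text{ always},\qquad L_t\le\frac{2\tau k_{i_t}^2}{\nu^2}\ \text{ if iteration $t$ fails}.\tag{9}$$

*Proof.* In (a), the claims before (9) are immediate.

In (b), $\|x_t\|\le\|y_t\|\le r$. This bounds $\|d_t\|$ and rules out a full step to a vertex. For AFW and PFW, suppose that iterations $0,\dots,t$ are regular. Since $\sqrt{2h_0}\le\|y_0-y^\star\|\le2r$, Lemma 3 and (6) give

$$\sum_{l\le t}\gamma_l\le\tfrac{16}{7}(1+\Lambda)^nr<\frac1{4p}$$

for small $r$. Step $l$ changes each weight by at most $\gamma_l$. Hence all weights of $x_{t+1}$ are positive. So step $t$ was not truncated, and iteration $t+1$ is regular.

In (c), the linear relations among the $u_i$ are the multiples of one vector $\pi$, with $\pi_i>0$ and $\sum_i\pi_i=1$. Thus every $x\in\mathbb R^n$ can be written as

$$(k_ix_i)_i=\sigma\pi+\zeta,\qquad\sigma\in\mathbb R,\quad\|\zeta\|_1\le C\|Bx\|.\tag{10}$$

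Let $x$ lie in the simplex with $\|Bx\|\le r$. Summing (10) gives $\sigma\ge1-Cr$, so $k_ix_i\ge\pi_i/2$ for small $r$. All weights of all iterates are therefore positive, and no step is truncated. Since two scales equal $1$, we also get $\|e_i-x\|\ge\nu:=\min_j\pi_j/2$ for each $i$.

Finally, by strong convexity a passing $M$ satisfies $M\|d_t\|^2\ge\|w_t\|^2/\chi$. By smoothness, every $M$ with $M\|d_t\|^2\ge\|w_t\|^2$ passes. Together with (6), these facts give (9). $\square$

From now on we may use $\gamma_t=g_t/(L_t\|d_t\|^2)$ for the rules of §2.2 other than exact line-search.

Since $K^2/\chi\le L\le nK^2$, each global step removes at least $ch_t/K^2$, by (1), (5) and (6). This is the upper bound in the first row of Table 1.

It remains to check that $\kappa=\Theta(K^2)$ in (c). If $\sum_ix_i=0$, dividing (10) by $k_i$ and summing gives $|\sigma|\pi_n\le\|\zeta\|_1$. Hence $\|x\|\le C\|Bx\|$, and the curvature along the simplex lies between $c$ and $nK^2$. The directions $e_n-e_{n-1}$ and $e_1-e_n$ attain these two orders.

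## Appendix B: Proof of Theorem 1

Divide the run into *phases*. A phase that starts at $t_0$ consists of the iterations $t\ge t_0$ with $h_t>h_{t_0}/2$. At most $\lceil\log_2(1/\varepsilon)\rceil$ phases are needed.

If an iteration of the phase fails, then $L_t\|d_t\|^2\le\tau\|w_t\|^2$. By (5) and (6), its length satisfies

$$a_t\ge\frac{g_t}{\tau\|w_t\|}\ge\frac{7G_t}{9\tau K}\ge\frac{7\theta\sqrt{h_{t_0}}}{9\tau K\sqrt\chi}.$$

By Lemma 3, the phase has total length at most $(1+\Lambda)^m\sqrt{2h_{t_0}}$. It therefore contains at most $\tau K(1+\Lambda)^{m+1}$ failing iterations.

By (9) and $L_{-1}\le K^2$, we have $1/(6\chi)\le L_t\le2\tau K^2/\nu^2$ for all $t\ge0$. An iteration that does not fail multiplies the estimate by $\eta$. So at most $\log(12\chi\tau K^2/\nu^2)/\log(1/\eta)$ such iterations can be consecutive. The number of iterations in a phase is thus at most

$$\Big(1+\tau K(1+\Lambda)^{m+1}\Big)\Big(1+\frac{\log(12\chi\tau K^2/\nu^2)}{\log(1/\eta)}\Big)\le CK\log K .$$

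In (a), $\nu=1/2$, and both $1+\Lambda$ and $1+\log\chi$ are at most $10\chi^{3/2}\sqrt p$. This gives the stated constant. $\square$

## Appendix C: Proof of Theorem 2

We first show that a small estimate forces the next estimate to be large.

**Lemma 5.** *For backtracking on a coupled problem,*

$$L_t\le\frac{bKk_{i_t}}{40}\quad\Longrightarrow\quad L_{t+1}\ge\frac{b^2K^2}{384\chi}.$$

*Proof.* Put $i=i_t$ and $z=\gamma_tk_i$. Since $\gamma_t\ge7G_t/(32L_t)$, the hypothesis gives $G_t\le bKz/8$.

The gradient changes by $\Delta=\gamma_t\bar Hw_t$, where $\bar H$ is the average of $\nabla^2F$ over the segment $[y_t,y_{t+1}]$. On this segment $\langle\nabla^2F\,u_1,u_i\rangle$ is continuous and has absolute value at least $b$, so it keeps its sign. Hence

$$|\langle\Delta,u_1\rangle|\ge\gamma_t(bk_i-\|\xi_t\|)\ge bz/2,\qquad\|\Delta\|\le\tfrac98z .$$

It follows that $G_{t+1}\ge bKz/2-G_t\ge3bKz/8$. For $j=i_{t+1}$, (6) now gives

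$$\tfrac9{32}bKz\le k_j|\langle\nabla F(y_{t+1}),u_j\rangle|\le G_t+k_j\|\Delta\|\le\tfrac18bKz+\tfrac98k_jz .$$

Thus $k_j\ge bK/8$, and (9) completes the proof. $\square$

We always have $L_{t+1}\ge\eta L_t$. Lemma 5 therefore implies

$$L_t\ge c\,\eta K\quad\text{for all }t\ge1,\tag{11}$$

with $c$ independent of $\eta$ and $\tau$. The same bound holds for $t=0$ if $L_{-1}\ge K$.

**Lemma 6.** *For standard backtracking, under the hypotheses of Theorem 2,*

$$\sum_{t=t_0}^{t_0+T-1}\frac1{L_t}\le\frac CK+\frac{CT}{K\log K}.$$

*Proof.* Suppose that iteration $t$ fails and the hypothesis of Lemma 5 does not hold. By (9),

$$bKk_{i_t}/40<L_t\le2\tau k_{i_t}^2/\nu^2 .$$

This forces $k_{i_t}\ge cK$, and hence $L_t\ge cK^2$. Together with Lemma 5, we obtain a constant $c_1>0$ such that every failing iteration has $\max\{L_t,L_{t+1}\}\ge c_1K^2$.

Call $t$ *high* if $L_t\ge c_1K^2$. Each high iteration contributes at most $C/K^2$ to the sum. Split the other iterations of the window into maximal blocks of consecutive iterations.

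Only the last iteration of a block can fail. Before it, the terms $1/L_t$ grow geometrically with ratio $1/\eta$. By (11), each block therefore contributes at most $C/K$.

Every block except possibly the first is preceded by a high iteration. Consider such a block, of length $l$.

- If $\eta^l\ge K^{-1/2}$, all its estimates are at least $c_1K^{3/2}$, so it contributes at most $Cl/K^{3/2}$.
- Otherwise $l>\log K/(2\log(1/\eta))$, so its contribution is at most $C/K\le C'l/(K\log K)$.

In both cases the block contributes $O(l/(K\log K))$. Summing over the blocks proves the lemma. $\square$

It remains to show that large estimates imply slow progress.

**Lemma 7.** *There is a constant $C_0$, depending only on $\chi$ and the $u_i$, with the following property. For backtracking or the global step-size, suppose that $k_{i_{t_0}}=1$ and that $L_t\ge C_0$ for all $t\ge t_0$. Then*

$$h_{t_0+T}\ge\frac{h_{t_0}}{4\chi}\exp\Big(-2C_0\sum_{t=t_0}^{t_0+T-1}\frac1{L_t}\Big).$$

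*Proof.* Let $R=(1+\Lambda)^{n+1}$. There are at most $n$ scales, so for some $\bar k\in\{1,R,\dots,R^n\}$ no scale lies in $(\bar k,R\bar k]$. Since $R\ge2$, the indices with $k_i>\bar k$ form one of the sets $S_j$, possibly empty.

Call iteration $t$ *flat* if $k_{i_t}\le\bar k$. Iteration $t_0$ is flat. Put $E_t=\|y_t-y^\star\|$.

Let $t_1$ be a flat iteration. For every $t\ge t_1$, we have $\|\nabla F(y_t)\|\le\sqrt{2h_t}\le\sqrt{2h_{t_1}}\le E_{t_1}$. By (6), every flat $t\ge t_1$ therefore satisfies

$$G_t\le\tfrac43\bar kE_{t_1},\qquad a_t=\frac{g_t\|w_t\|}{L_t\|d_t\|^2}\le\frac{2\bar k^2E_{t_1}}{\nu^2L_t}.$$

All scales in $S_j$ exceed $R\bar k$, so Lemma 1 gives

$$\varphi_j(y_{t_1})\le\frac{\sqrt\chi\,G_{t_1}}{\theta R\bar k}\le\frac{E_{t_1}}{4(1+\Lambda)^n}.$$

Define the *weight* of an interval of iterations as the sum of $1/L_t$ over its flat iterations. Put $C_0=16(1+\Lambda)^nR^{2n}/\nu^2$. If $[t_1,t_2)$ has weight $\omega$, Lemma 3 gives

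$$\|y_{t_2}-y_{t_1}\|\le\Big(\frac14+\frac{C_0\,\omega}{8}\Big)E_{t_1}.$$

Hence $E_{t_2}\ge E_{t_1}/2$ whenever $\omega\le2/C_0$.

Now scan $[t_0,t_0+T)$ and start a new interval at each flat iteration that would raise the current weight above $2/C_0$. Every interval starts at a flat iteration and has weight at most $2/C_0$. Every interval but the last has weight above $1/C_0$. There are thus at most $1+C_0\sum_t1/L_t$ intervals, and $E_t$ falls by at most a factor $2$ on each.

The claim follows from $E_t^2/(2\chi)\le h_t\le E_t^2/2$. $\square$

*Proof of Theorem 2.* Apply Lemma 7. In case 1, use (11). In case 2, use (11) and Lemma 6. In case 3, use $L\ge K^2/\chi$. In each case, the stated lower bound on $\eta K$ or $K$ ensures $L_t\ge C_0$. $\square$

## Appendix D: Proof of Theorem 3

Call an iteration *full* if $\gamma_t\ge c_2G_t/k_{i_t}^2$, for a sufficiently small constant $c_2$. Under each of the three rules, at most $C\log K$ iterations of the entire run are not full:

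- Exact line-search has $\gamma_t\ge g_t/\|w_t\|^2$, so every iteration is full.
- With per-variable backtracking, (9) shows that after $l$ selections of index $i$ its estimate is at most $\max\{\eta^lK^2,2\tau k_i^2/\nu^2\}$.
- With the norm $\|Bd_t\|$, we have $\gamma_t=g_t/(L_t\|w_t\|^2)$ and $L_t\le\max\{\eta^{t+1}K^2,\tau\}$.

By (7) and (8), a full iteration with $i_t\in I_j$ satisfies

$$\varphi_j(y_{t+1})^2\le(1-c)\,\varphi_j(y_t)^2.\tag{12}$$

Consider a block of consecutive iterations whose indices all lie in $S_j$, inside a phase that starts at $t_0$. By (7), $\varphi_j$ does not increase along the block. By Lemma 1, (5) and (6), each iteration of the block has

$$c\sqrt{h_{t_0}}/K\le|\langle\nabla F(y_t),u_{i_t}\rangle|\le\varphi_j(y_t)\le\sqrt{2h_{t_0}} .$$

By (12), the block therefore contains at most $C\log K$ iterations from $I_j$, counting those that are not full. These iterations separate it into blocks with indices in $S_{j-1}$. By induction on $j$, its length is at most $(C\log K)^j$.

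Since $\varphi_m(y_t)^2=2h_t$, (12) also shows that at most $C\log(K/\varepsilon)$ iterations from $I_m$ occur before time $N(\varepsilon)$. These iterations and the phase boundaries split the remaining iterations into at most $C\log(K/\varepsilon)$ blocks. Each block lies in one phase and has indices in $S_{m-1}$. This proves the bound on $N(\varepsilon)$.

We count the tests as in Nesterov (2013). Suppose that index $i$ has been selected $T_i$ times, with $Q_i$ rejected trials in total. Its estimate is then $\eta^{T_i}\tau^{Q_i}L_{-1}\le2\tau K^2/\nu^2$. Since $L_{-1}\ge1$,

$$Q_i\le T_i\frac{\log(1/\eta)}{\log\tau}+C\log K .$$

Summing over $i$ and adding the $t$ accepted trials gives the claim.

Finally, let $k_2=\dots=k_n=1$ and use exact line-search. If $i_t=1$, then $\langle\nabla F(y_{t+1}),w_t\rangle=0$, so

$$K|\langle\nabla F(y_{t+1}),u_1\rangle|\le r\|\nabla F(y_{t+1})\|\le G_{t+1}/8 .$$

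By (6), either the run has ended or $i_{t+1}\neq1$. Each iteration with $i_t\ne1$ removes at least $g_t^2/(2\|w_t\|^2)\ge ch_t$. Hence $N(\varepsilon)\le C\log(1/\varepsilon)$. $\square$

## Appendix E: Proof of Theorem 4

In this appendix, $x_1$ and $x_2$ are the coordinates of the current point $x$. Put $z=\lambda(x_2-x_1)$ and $G=\|\nabla f(x)\|_\infty$. Then

$$\partial_1f=x_1-z_+,\qquad\partial_2f=x_2/20+z_+ .$$

**Reductions.** All runs considered are monotone. By Cauchy–Schwarz, their iterates satisfy $\|x\|_1\le\sqrt{42f(x)}\le1/4$. The function $f$ is positively $2$-homogeneous, so

$$\langle\nabla f(x),x\rangle=2f(x)\le G/4.\tag{13}$$

The FW direction has $g_t=G+2f$, and every away direction has $g_t\le G-2f$. So AFW coincides with FW.

PFW keeps the weights $1/4\pm x_i/2$, which stay positive. It therefore always has $v_t=-s_t$, and its steps are MP steps. It suffices to treat MP and FW.

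**Part 1, MP.** Exact steps alternate between the two coordinates. Minimizing over $x_1$ gives $x_1\ge0$, with equality if $x_2\le0$. Minimizing over $x_2$ gives $x_2\le0$, with equality if $x_1\ge0$. In either order, three steps reach the origin.

**Part 1, FW.** After an exact step toward $\pm e_i$, we have $|\partial_if|=2f$. By (13), this is less than $G$ unless $x=0$. So the coordinates alternate.

For $\gamma\ge0$, the point $(x+\gamma s_t)/(1+\gamma)$ lies on the FW segment and has value at most $f(x+\gamma s_t)$. An FW step therefore does at least as well as exact minimization over the selected coordinate.

Consider the point reached after a step on coordinate $1$, where $|x_1-z_+|=2f$.

- If $x_1\ge0$ and $z>0$, then $f\ge\frac{21}{40}x_1^2$. Setting $x_2=0$ gives the value $x_1^2/2\le\frac{20}{21}f$.
- Otherwise $|x_1|\le2f$. Setting $x_2=x_1$ gives a value at most $2.1f^2\le\frac{20}{21}f$.

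So, apart from iteration $0$, every step on coordinate $2$ multiplies $f$ by at most $20/21$.

**Part 2.** We first put FW steps in coordinate form. For an FW step of size $\gamma_t<1$, put $\gamma=\gamma_t/(1-\gamma_t)$. The new point is $(x+\gamma s_t)/(1+\gamma)$, and (1) reads

$$(1-\gamma_t)^2f(x+\gamma s_t)\le(1-\gamma_t)f(x)-\gamma_tG/2 .$$

Hence $f(x+\gamma s_t)\le(1+\gamma)f(x)-\gamma G/2$. With (13), this gives

$$f(x+\gamma s_t)\le f(x)-\gamma G/3.\tag{14}$$

An MP step satisfies (14) with $\gamma=\gamma_t$.

We claim that a coordinate step satisfying (14) preserves the cone

$$\mathcal C=\{x:\ x_1>0,\ |z|\le5x_1\}$$

and has $\gamma\le10x_1/\lambda$. On $\mathcal C$ we have $0<x_2\le1.025\,x_1$ and $\partial_1f+\partial_2f\ge x_1$. So $s_t\in\{-e_1,-e_2\}$ and $G\ge x_1/2$. Primes denote values after the coordinate step.

*Case $s_t=-e_2$.* Here $G=x_2/20+z_+\ge x_1/2$, so $z\ge2x_2/5>0$. The step decreases $f$ by at most $\gamma x_2/20+z^2/(2\lambda)$. By (14),

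$$\frac{z^2}{2\lambda}\ge\frac\gamma3\Big(z-\frac{x_2}{10}\Big)\ge\frac{\gamma z}{4}.$$

Thus $\lambda\gamma\le2z\le10x_1$. It follows that $z'=z-\lambda\gamma\in[-z,z]$, while $x_1'=x_1$.

*Case $s_t=-e_1$.* Here $\partial_1f\ge\partial_2f$, so $z_+\le x_1/2$. We have $x_1'=x_1-\gamma$ and $z'=z+\lambda\gamma$. Since $f$ does not increase,

$$(z'_+)^2\le z_+^2+2x_1(z'-z)\le2x_1z'+10.25\,x_1^2 .$$

Hence $z'\le4.4\,x_1$ and $\lambda\gamma\le9.4\,x_1$. Therefore $x_1'\ge0.95\,x_1$ and $z'\le5x_1'$. Also

$$z'+5x_1'=z+5x_1+(\lambda-5)\gamma\ge0 .$$

This proves the claim.

The starting point lies in $\mathcal C$, and division by $1+\gamma$ preserves $\mathcal C$. So all iterates of MP and FW remain in the cone. The first coordinate never exceeds $1/20$, so $\gamma\le1/\lambda$. Each iteration thus multiplies the first coordinate by at least

$$\frac{1-10/\lambda}{1+1/\lambda}\ge1-\frac{11}{\lambda}.$$

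Finally, $f\ge x_1^2/2$ everywhere, and $x_1^2/2=\frac{20}{21}h_0$ at the starting point. This gives the stated bound. $\square$
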